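\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\E{\mathbb{E}}
\def\rP{\mathbb{P}}
\def\F{\mathbb{F}_2}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\cV{{\mathcal V}}
\def\cG{{\mathcal G}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\eps{\varepsilon}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{The Sample Complexity of Regularized and Unregularized Stochastic Team Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many samples are needed to replace a stochastic team with Borel observation spaces by a finite one. The agents have finite action sets and observe given subsets of finitely many independent signals. They maximize a bounded measurable reward minus a continuous convex regularizer, which may be zero. If each agent observes at most $d\geq1$ signals, then $\eps^{-2^d}$ samples of each signal suffice to find the optimal value and a policy to accuracy $\eps$, and the exponent $2^d$ is the best possible. We also characterize the information structures for which $\eps^{-2}$ samples always suffice, and show that every other structure needs at least $\eps^{-4}$. These bounds hold up to logarithmic factors and constants that depend on the structure and the number of actions. The lower bounds are worst-case bounds for unregularized teams with a sufficiently large constant number of actions. They apply to every method that knows the signal laws only through samples. Under Saldi's contraction condition on the regularizer, $\eps^{-2}$ samples determine the value for every structure.
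\end{abstract}

\begin{IEEEkeywords}
Team decision theory, information structures, regularization, finite models, sample complexity.
\end{IEEEkeywords}

\section{Introduction}

A team is a group of agents who have different information and one objective. The subject goes back to Marschak \cite{Mar55} and Radner \cite{Rad62}, and since the work of Witsenhausen \cite{Wit71,Wit88} it has been organized around information structures. Even finite teams are NP-hard to solve \cite{PaTs86}, and a team with continuous observations must usually be replaced by a finite one before an algorithm can be run.

Saldi \cite{Sal21} added a strongly convex regularizer to the team problem. He proved that, if it is strong enough, best responses contract to the optimal regularized policy. His algorithm is meant for finite observation spaces, a restriction that he justifies by the asymptotic optimality of quantized models \cite{SaYuLi17}. He also proposes regularization as a protection against errors in the model. Both points lead to one quantitative question. If the law of each observation is replaced by the empirical law of $n$ samples, how far does the optimum move?

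Three lines of work bear on this question. In centralized control, random sampling gives rates that do not depend on the dimension of the state \cite{Rus97,KeMaNg02}. When each agent observes one private independent signal, a team is a free game, which is a dense constraint satisfaction problem. Here polynomially many samples in $1/\eps$ suffice \cite{GoGoRo98,AFKK03,AaImMo14}, and the optimal order $\eps^{-2}$ was obtained recently \cite{BeKr26,BeWu26}. When the observations overlap, as they do under recall or sharing, a policy is a coloring of the edges of a hypergraph. For a related class of hypergraph coloring parameters, Karpinski and Mark\'o \cite{KaMa15} gave a bound that is a tower of exponentials. We are not aware of an earlier sharp exponent for general overlapping observations, or of a classification of information structures by their sampling rates.

In this paper, we consider teams with independent signals, finite action sets and bounded rewards. Dynamic teams with bounded rewards and bounded observation densities reduce to this form. Up to logarithmic factors, and for a fixed structure and number of actions, we prove the following.
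\begin{itemize}
\item If each agent observes at most $d\geq1$ signals, then $\eps^{-2^d}$ samples suffice, whatever the regularizer (Theorem~\ref{thm:upper}).
\item If the structure contains no \emph{loop}, a pattern of two signals and at most four agents, then $\eps^{-2}$ samples suffice (Theorem~\ref{thm:loopfree}).
\item If it contains a loop, then a combinatorial index $\chi$ is at least $2$. Some unregularized teams with a constant number of actions then need $\eps^{-2\chi}$ samples, however the samples are used (Theorem~\ref{thm:lower}).
\end{itemize}
The index can equal $2^{d-1}$, so the exponent $2^d$ is exact. One-step delayed sharing has no loop, whereas a delay of $q\geq2$ steps gives $\chi\geq q$ once the horizon is at least $2q-1$. This is the same boundary at which Witsenhausen's separation conjecture fails \cite{VaWa78}. We also show that the condition of \cite{Sal21} restores the rate $\eps^{-2}$ for the value, while a fixed weaker regularizer need not. Our results concern the number of samples and not the running time.

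Several tools are borrowed. The upper bounds use conditioning on common information \cite{NaMaTe13}, exhaustive sampling \cite{ArKaKa99,GoGoRo98}, Dudley's method of bounding a packing by sampling \cite{Dud78}, and multilevel Monte Carlo \cite{Gil08}. The lower bound uses short probabilistically checkable proofs \cite{Din07}, which were applied to free games in \cite{AaImMo14}. It also uses the ideas of sum-checking \cite{LFKN92} and self-correction \cite{BLR93}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:cond} develops the tools common to both upper bounds. These bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:loopfree}. Section~\ref{sec:lower} contains the lower bound and the examples. Section~\ref{sec:reg} treats the strength of the regularizer, and Section~\ref{sec:conc} lists open problems.

\section{Team Model and Its Sampled Version}\label{sec:model}

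\subsection{Regularized Teams with Independent Signals}

There are $M$ independent signals and $N$ agents. Signal $k$ takes values in a Borel space $\sY_k$ and has law $\pi_k$. Put $\pi=\prod_k\pi_k$. Agent~$i$ observes the signals in a set $S_i\subseteq[M]\coloneqq\{1,\ldots,M\}$, and $\cS=(S_1,\ldots,S_N)$ is the \emph{information structure}. Its action set $\sU_i$ has at most $m$ elements, where $m\geq2$, and $\Delta_i$ is the set of distributions on $\sU_i$. We write $\sY_Z=\prod_{k\in Z}\sY_k$, $\sY=\sY_{[M]}$ and $\sU=\prod_i\sU_i$.

The reward is a measurable function $r:\sY\times\sU\to[0,1]$, and $R(y,\delta)=\sum_u r(y,u)\prod_i\delta_i(u_i)$. Each regularizer $\Omega_i:\Delta_i\to\mathbb R$ is continuous and convex. A policy $\gamma$ consists of measurable maps $\gamma_i:\sY_{S_i}\to\Delta_i$. We set
\begin{align*}
J_\pi(\gamma)&=\int\Big[R(y,\gamma(y))-\sum_i\Omega_i(\gamma_i(y_{S_i}))\Big]\pi(dy),\\
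V(\pi)&=\sup_\gamma J_\pi(\gamma).
\end{align*}
The team is \emph{unregularized} if every $\Omega_i$ is zero. The model of \cite{Sal21} has $S_i=\{i\}$.

Suppose that, in a dynamic team, signal $k$ has a density $f_k$ with respect to $\pi_k$ given the state and the past. The static reduction \cite{Wit88} multiplies the reward by $\prod_kf_k$ and integrates out the state. If the reward and the densities are bounded, this gives the model above after scaling. All errors then scale with the range of the reduced reward, which can be exponential in $M$.

\subsection{The Sampled Model}

Draw $n$ independent samples of each signal. Let $\hat\pi_k$ be their empirical law and $\hat\pi=\prod_k\hat\pi_k$. The team with law $\hat\pi$ is finite.

\begin{definition}\label{def:exp}
The structure $\cS$ \emph{admits the exponent} $p\geq2$ if, for every $m$, there is $C=C(\cS,m)$ such that the following hold for all teams as above and all $n\geq2$:
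\begin{itemize}
\item[(i)] $\E|V(\hat\pi)-V(\pi)|\leq Cn^{-1/p}\log^C(2n)$.
\item[(ii)] A procedure that is given $r$, the regularizers and the samples, but not $\pi$, returns a policy $\gamma$ for which $V(\pi)-\E J_\pi(\gamma)$ obeys the same bound.
\end{itemize}
\end{definition}

An exponent below $2$ would be impossible, since (i) includes the estimation of a mean.

\begin{lemma}\label{lem:reduce}
It suffices to prove (i) and (ii) for unregularized teams, with the bound $Cn^{-1/p}\log^C(mn)$ and $C$ independent of $m$.
\end{lemma}

\begin{proof}
Normalize $\min\Omega_i=0$. Since $0\leq R\leq1$, nothing is lost by restricting Agent~$i$ to $\{\Omega_i\leq1\}$. Cover this set by at most $(mn)^m$ nonempty closed subsets of $l_1$-diameter at most $1/n$, and choose a minimizer of $\Omega_i$ in each. Rounding all agents to these points lowers the integrand by at most $N/n$. Now regard the chosen points as the actions of an unregularized team with reward $R-\sum_i\Omega_i\in[-N,1]$, and rescale. The logarithm of its number of actions is at most $m\log(mn)$.
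\end{proof}

Until Section~\ref{sec:reg}, teams are unregularized. We then use deterministic policies, which is no loss because the agents can switch to pure best responses one at a time.

In the upper bounds, $a\lesssim b$ means $a\leq Cb\log^C(mn)$ or $a\leq Cb\log^C(m/\eps)$, according to the parameter in use. Here $0<\eps\leq1/2$, and $C$ depends only on $M$ and $N$.

Policies that are measurable for fixed countable generating algebras are dense in probability under every law. All suprema below can therefore be taken over countable sets. This makes optimal values measurable in a parameter, and it lets us select nearly optimal policies measurably.

\section{Conditional Teams and Best Response Sweeps}\label{sec:cond}

Fix a signal $k$. Let $I_k$ be the set of agents who observe it, and let $O_k$ be the set of the others. Given $y_k$ and a policy $g$ of $O_k$, the agents in $I_k$ face a \emph{conditional team}. Its signals are $[M]\setminus\{k\}$, its information sets are $S_i\setminus\{k\}$, and its reward is $r(y_k,y_{-k},u_{I_k},g(y_{-k}))$. If $\Phi_k(y_k,g)$ denotes its optimal value, then
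\begin{equation}\label{eq:cond}
V(\pi)=\sup_g\int\Phi_k(y_k,g)\,\pi_k(dy_k).
\end{equation}
Let $D_n$ be the supremum of
\[
\E\sup_g\Big|\int\Phi_k(y_k,g)\,(\hat\pi_k-\pi_k)(dy_k)\Big|
\]
over $k$ and over all teams with the given $\cS$ and $m$.

An \emph{$\eps$-learner} for a structure is a procedure that samples the signals and returns a policy with $\E J_\pi(\gamma)\geq V(\pi)-\eps$, for all $r$ and $\pi$. We require that its random draws do not depend on $r$.

Suppose that the conditional teams have $\eps$-learners. A \emph{sweep} turns a policy $\gamma^0$ into $\gamma^1,\ldots,\gamma^M$ as follows. At step $k$, the agents in $O_k$ keep their part $g$ of $\gamma^{k-1}$. For each $y_k$, the agents in $I_k$ use the policy that the learner returns for the conditional team at $(y_k,g)$. Each step uses fresh draws, and the same draws serve all $y_k$. If the learner samples from a product law $\mu$, and $\Phi_k$ is computed under $\mu$, then conditionally on the past
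\begin{equation}\label{eq:step}
\E J_\mu(\gamma^k)\geq\int\Phi_k(\cdot,g)\,d\mu_k-\eps\geq J_\mu(\gamma^{k-1})-\eps.
\end{equation}
The \emph{extension sweep} performs step $k$ under
\[
\pi^{(k)}=\pi_1\times\cdots\times\pi_k\times\hat\pi_{k+1}\times\cdots\times\hat\pi_M.
\]

\begin{lemma}\label{lem:extend}
We have $\E|V(\hat\pi)-V(\pi)|\leq MD_n$ and $\E V(\hat\pi)\geq V(\pi)$. For any $\gamma^0$, which may depend on the samples, the extension sweep satisfies
\[
\E J_\pi(\gamma^M)\geq\E J_{\hat\pi}(\gamma^0)-M(D_n+\eps).
\]
\end{lemma}

\begin{proof}
The laws $\pi^{(k-1)}$ and $\pi^{(k)}$ differ only in the $k$th factor, and their other factors are independent of $\hat\pi_k$. By \eqref{eq:cond}, $\E|V(\pi^{(k)})-V(\pi^{(k-1)})|\leq D_n$. Summing gives the first claim. The second follows from $\E J_{\hat\pi}(\gamma)=J_\pi(\gamma)$ for fixed $\gamma$.

At step $k$ we have $J_{\pi^{(k-1)}}(\gamma^{k-1})\leq\int\Phi_k(\cdot,g)\,d\hat\pi_k$. Replacing $\hat\pi_k$ by $\pi_k$ costs at most $D_n$ in expectation. The first inequality in \eqref{eq:step} then costs $\eps$. Sum over $k$.
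\end{proof}

We bound $D_n$ by showing that few values of $g$ determine $\Phi_k$. Let $Z$ be a set of signals, and let $I,O$ be disjoint sets of agents, with information sets $S_i\cap Z$. For a $[0,1]$-valued reward $r$ on these signals and agents, let $\Phi(r,g)$ be the best value that $I$ can reach when $O$ uses $g$.

\begin{definition}
An \emph{$\eps$-probe} of size $Q$ for $(I,O,Z)$ draws at most $Q$ points of $\sY_Z$ at random, in a way that may depend on $\pi$ but not on $r$ or $g$. From its draws, $r$, and the values of $g$ at these points, it computes a number in $[0,1]$. For all $r$ and $g$, this number must be within $\eps$ of $\Phi(r,g)$ with probability at least $3/4$.
\end{definition}

By Hoeffding's inequality, the median of $\lceil8\log(1/a)\rceil$ independent runs fails with probability at most $a$. We call this \emph{boosting}. With $a=\eps^2$, the mean square error is at most $2\eps^2$.

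\begin{lemma}\label{lem:probe}
Let $p\geq2$. Suppose that, for all $k$, $\pi$ and $\eps$, the triple $(I_k,O_k,[M]\setminus\{k\})$ has an $\eps$-probe of size $\lesssim\eps^{-p}$. Then $D_n\lesssim n^{-1/p}$.
\end{lemma}

\begin{proof}
Fix $y_k^1,\ldots,y_k^n$. Consider the vectors $(\Phi_k(y_k^a,g))_{a\leq n}$ in the normalized Euclidean norm. One boosted probe, of size $Q\lesssim\eps^{-p}$, estimates all coordinates at once, because its points do not depend on the reward. For each $g$, the estimated vector is within $2\eps$ of the true one with probability at least $1/2$.

Take $K$ policies whose vectors are more than $4\eps$ apart. For some outcome of the draws, at least $K/2$ of them are estimated within $2\eps$. These have distinct estimates, and hence distinct values on the $Q$ points. Thus $K\leq2m^{NQ}$, and the covering numbers satisfy $\log\mathcal N(t)\lesssim t^{-p}$.

Symmetrization and Dudley's entropy bound \cite[Ch.~4--5]{Wai19} give, for $0<a\leq1/2$,
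\[
D_n\leq C\Big(a+n^{-1/2}\int_a^1\sqrt{\log(2\mathcal N(t))}\,dt\Big).
\]
The integral is $\lesssim a^{1-p/2}$. Take $a=n^{-1/p}/2$.
\end{proof}

\section{Teams with at Most $d$ Signals per Agent}\label{sec:upper}

In this section, we construct learners and probes by a joint induction on $d$. A probe will run a learner on a conditional team, so we must count the points at which a learner reads the reward. Many of these points coincide, and the following device keeps track of this.

An \emph{overwrite} is a map $\omega:\sY\to\sY$ that replaces some coordinates by fixed values and leaves the others free. A point of $\sY$ is an overwrite with no free coordinate. A \emph{pattern} is a finite set of overwrites, and $\cW\cW'=\{\omega\circ\omega':\omega\in\cW,\,\omega'\in\cW'\}$.

For disjoint $T,T'\subseteq[M]$, consider the members of $\cW$ that leave all of $T$ free and overwrite all of $T'$. Let $\#_\cW(T,T')$ be the number of distinct tuples that they write on $T'$. Put
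\[
w(j)=2^j\ \text{ for }j\geq1,\qquad w(j)=0\ \text{ for }j\leq0.
\]
This function is nondecreasing and convex on the integers. A random pattern that depends on $\eps$ is \emph{$h$-sparse} if, surely and for all disjoint $T,T'$,
\[
\#_\cW(T,T')\lesssim\eps^{-[w(h-|T|)-w(h-|T|-|T'|)]}.
\]
By convexity, an $h$-sparse pattern is $(h+1)$-sparse. Adding the identity map preserves sparsity. An $h$-sparse set of points has $\lesssim\eps^{-w(h)}$ elements.

\begin{lemma}\label{lem:sparse}
If $\cW$ and $\cW'$ are $h$-sparse, then so is $\cW\cW'$.
\end{lemma}

\begin{proof}
Suppose that $\omega\circ\omega'$ leaves $T$ free and overwrites $T'$. Let $T_1$ be the part of $T'$ that $\omega$ leaves free. Then $\omega'$ leaves $T$ free and overwrites $T_1$. Hence
\[
\#_{\cW\cW'}(T,T')\leq\sum_{T_1\subseteq T'}\#_{\cW'}(T,T_1)\,\#_\cW(T\cup T_1,T'\setminus T_1).
\]
In each term the two exponents telescope to the required one.
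\end{proof}

A learner \emph{reads through} a pattern $\cW$, determined by its draws, if the following holds. For fixed draws and fixed $y$, the action profile $\gamma(y)$ depends on $r$ only through $r(\omega y,\cdot)$, $\omega\in\cW$. We always include the identity in such a pattern.

\begin{proposition}\label{prop:learner}
Suppose that $|S_i|\leq d$ for all $i$, where $d\geq0$. There is an $\eps$-learner that uses $\lesssim\eps^{-\max(2,2^d)}$ samples and reads through a $(d+1)$-sparse pattern. If $d\geq1$, then $D_n\lesssim n^{-1/2^d}$.
\end{proposition}

\begin{proof}
For $d=0$, draw $\lesssim\eps^{-2}$ points from $\pi$ and choose the action profile with the best average reward. Hoeffding's inequality makes this an $\eps$-learner, and the points form a $1$-sparse pattern. Now let $d\geq1$. By induction, the conditional team of signal $k$ has an $\eps$-learner that reads through a $d$-sparse pattern $\cW_k$ on $[M]\setminus\{k\}$.

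\emph{Step 1: the bound on $D_n$.} Run this learner, and average the reward of its policy over a set $\cV_0$ of $\lceil\eps^{-2}\rceil$ fresh points. The result estimates $\Phi_k$ with mean absolute error at most $2\eps$. It reads $g$ only on $\cW_k\cV_0$. The set $\cV_0$ is $1$-sparse, so $\cW_k\cV_0$ is $d$-sparse by Lemma~\ref{lem:sparse}. By Markov's inequality, we have an $8\eps$-probe of size $\lesssim\eps^{-2^d}$. Lemma~\ref{lem:probe} gives $D_n\lesssim n^{-1/2^d}$.

\emph{Step 2: what a sweep reads.} Extend $\cW_k$ to $[M]$ by leaving coordinate $k$ free. The result is $(d+1)$-sparse. Indeed, if $k\in T$, the required bound is the $d$-sparse bound for $(T\setminus\{k\},T')$. If $k\in T'$, the count is zero. In the remaining case, use convexity. The profile $\gamma^k(y)$ is determined by the values of $r$ and $\gamma^{k-1}$ on $\cW_ky$. So $\gamma^M(y)$ is determined by the values of $r$ and $\gamma^0$ on $\cW y$, where $\cW=\cW_1\cdots\cW_M$ is $(d+1)$-sparse.

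The dependence on $\gamma^0$ is much smaller than this suggests. Step $k$ uses $\gamma^{k-1}$ only through the agents in $O_k$, and they ignore coordinate $k$. Let $\cW_k^\circ$ extend $\cW_k$ by writing one fixed value in that coordinate. This pattern is $d$-sparse on $[M]$: the count is zero if $k\in T$, and it is unchanged when $k$ is removed from $T'$. For fixed $r$ and fixed draws, $\gamma^k(y)$ is determined by $\gamma^{k-1}$ on $\cW_k^\circ y$.

Every member of $\mathcal A=\cW_1^\circ\cdots\cW_M^\circ$ overwrites all coordinates. Hence the \emph{whole policy} $\gamma^M$ depends on $\gamma^0$ only through its restriction to the set of points $\mathcal A$. By Lemma~\ref{lem:sparse}, $|\mathcal A|\lesssim\eps^{-2^d}$.

\emph{Step 3: the learner.} It has four stages.
\begin{itemize}
\item[(a)] Form $\hat\pi$ from $n\lesssim\eps^{-2^d}$ samples, with $n$ large enough that $D_n\leq\eps$.
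\item[(b)] Make the draws for a sweep in which all steps are under $\hat\pi$. Choose one policy for each possible restriction to $\mathcal A$, independently of $r$, and sweep each of them. This gives at most $m^{N|\mathcal A|}$ candidates.
\item[(c)] Draw a list $\cV$ of $\lesssim\eps^{-2-2^d}$ independent points from $\hat\pi$. Select the candidate with the best average reward on $\cV$.
\item[(d)] Apply the extension sweep to this candidate.
\end{itemize}
By Step 2, the candidates include the sweep of an optimal policy for $\hat\pi$. By \eqref{eq:step}, its expected reward under $\hat\pi$ is at least $V(\hat\pi)-M\eps$. By Hoeffding's inequality and a union bound, a list of the stated length makes the expected loss in (c) at most $\eps$. By Lemma~\ref{lem:extend}, the final policy has expected reward at least $V(\pi)-(3M+1)\eps$. Only (a) and (d) sample from $\pi$, and they use $\lesssim\eps^{-2^d}$ samples.

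It remains to check sparsity. Each coordinate takes at most $n$ values on $\cV$, and $w(d+1)-w(d)=2^d$. On two or more coordinates, the allowed exponent is at least $w(d+1)-w(d-1)\geq2^d+2$. Thus $\cV$ is $(d+1)$-sparse. If $\cW$ and $\cW'$ are the patterns of the sweeps in (b) and (d), the learner reads through $\cW(\cV\cup\{\mathrm{id}\})\cW'$. This pattern is $(d+1)$-sparse by Lemma~\ref{lem:sparse}. Rescaling $\eps$ completes the induction.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:upper}
An information structure in which every agent observes at most $d\geq1$ signals admits the exponent $2^d$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:learner} with Lemmas~\ref{lem:extend} and~\ref{lem:reduce}.
\end{proof}

\section{Loop-Free Information Structures}\label{sec:loopfree}

Two agents are \emph{incomparable} if neither information set contains the other.

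\begin{definition}
For a set $Z$ of signals and a signal $x$, write $Z\to x$ if there are two incomparable agents such that both observe $Z$ and exactly one observes $x$. We write $k\to x$ for $\{k\}\to x$. A \emph{loop} is a pair of signals with $k\to x$ and $x\to k$.
\end{definition}

Deleting agents or signals cannot create a loop.

\begin{theorem}\label{thm:loopfree}
An information structure without a loop admits the exponent $2$.
\end{theorem}

\begin{proof}
We prove by induction on $M$ that $D_n\lesssim n^{-1/2}$ and that there is an $\eps$-learner using $\lesssim\eps^{-2}$ samples. Lemmas~\ref{lem:extend} and~\ref{lem:reduce} then give the theorem. The case $M=0$ is trivial. Once $D_n$ is bounded, the learner is the extension sweep of an optimal policy for $\hat\pi$, since the conditional teams are loop-free and have fewer signals.

Fix $k$. By Lemma~\ref{lem:probe}, it suffices to find $\eps$-probes of size $\lesssim\eps^{-2}$ for all $(I,O,Z)$ with $I\subseteq I_k$, $O\subseteq O_k$ and $k\notin Z$. Put $T_i=S_i\cap Z$. We use a second induction, on $|I|+|Z|$. If $I$ and $Z$ are empty, one value of $g$ determines $\Phi$. Otherwise there are two cases.

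\emph{Case 1: some $x\in Z$ is observed by every agent in $I$.} This includes $I=\emptyset$. Here $\Phi=\int\Phi(y_x)\,\pi_x(dy_x)$, where $\Phi(y_x)$ is the value of the problem on $Z\setminus\{x\}$ obtained by fixing $y_x$ in $r$ and $g$. By induction and boosting, $\Phi(y_x)$ has an estimate $\hat\Phi_l(y_x)$ with mean square error at most $4^{-l}$ that reads $\lesssim4^l$ values of $g$. Put $\hat\Phi_0=0$.

Let $H=\lceil\log_2(7/\eps)\rceil$. For $l=1,\ldots,H$, average $H4^{H-l}$ independent copies of $\hat\Phi_l(Y_x)-\hat\Phi_{l-1}(Y_x)$, where $Y_x\sim\pi_x$. Add these averages. The bias is at most $2^{-H}$. The $l$th difference has second moment at most $9\cdot4^{-l}$, so the variance is at most $9\cdot4^{-H}$. The mean square error is therefore below $\eps^2/4$. After truncation to $[0,1]$, this is an $\eps$-probe of size $\lesssim H^24^H\lesssim\eps^{-2}$.

\emph{Case 2: $I\neq\emptyset$, and no signal in $Z$ is observed by all of $I$.} Join two agents of $I$ when their sets $T_i$ are incomparable. Choose $b\in I$ with $T_b$ minimal under inclusion. Let $I'$ be its connected component, and put $Z'=\bigcup_{i\in I'}T_i$.

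Every $a\in I\setminus I'$ observes all of $Z'$. Indeed, $T_a$ is comparable with each $T_i$, $i\in I'$, and so $T_b\subseteq T_a$. If $T_i\subseteq T_a$ and $j$ is adjacent to $i$, then $T_a\subseteq T_j$ is impossible, so $T_j\subseteq T_a$. The claim follows by connectedness.

Group together the signals in $Z'$ that are observed by the same agents of $I'$. Let $O'$ be the set of agents in $O$ who observe a signal in $Z'$. We claim that, for $c\in O'$, the set $T_c$ lies in a single group.

Let $x\in T_c\cap Z'$. Some agent in $I$ does not observe $x$, and by the above it belongs to $I'$. By connectedness, $I'$ contains two adjacent agents of whom exactly one observes $x$. Both observe $k$, so $k\to x$. As there is no loop, $x\to k$ fails. Now let $a\in I'$ observe $x$. Both $a$ and $c$ observe $x$, and only $a$ observes $k$. They must therefore be comparable, which gives $T_c\subseteq T_a\subseteq Z'$. The argument now applies to every $x\in T_c$. So an agent in $I'$ observes either all of $T_c$ or none of it, which proves the claim.

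Fix $y_{Z'}$ and $u_{I'}$, and insert the actions $g_{O'}(y_{Z'})$ into $r$. Let $\tilde r(y_{Z'},u_{I'})$ be the value of the remaining problem for $(I\setminus I',O\setminus O',Z\setminus Z')$. The agents in $I\setminus I'$ know $y_{Z'}$, and hence also the actions of $I'$. Therefore $\Phi$ is the optimal value of the team $I'$ with reward $\tilde r$.

Treat each group as one signal. This team is loop-free and has fewer than $M$ signals. By the first induction and Lemma~\ref{lem:extend}, its sampled model with $s\lesssim\eps^{-2}$ samples per group has value within $\eps/2$ of $\Phi$, with probability at least $7/8$.

That model has at most $s^Mm^N$ reward entries. By the claim, $s$ values of $g$ reveal the actions of $O'$ in all of them. The entries involve different rewards but the same policy $g_{O\setminus O'}$. So one boosted probe for $(I\setminus I',O\setminus O',Z\setminus Z')$, of size $\lesssim\eps^{-2}$, estimates all of them within $\eps/2$ with probability at least $7/8$. Solving the sampled model with the estimated entries gives the required probe.
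\end{proof}

\section{Lower Bounds}\label{sec:lower}

For a set $Z$ of signals and $k\notin Z$, put $\chi(k|Z)=0$ if $Z\to k$ fails. Otherwise, put
\begin{equation}\label{eq:chi}
\chi(k|Z)=1+\max\sum_{t=1}^s\chi\big(x_t\,\big|\,Z\cup\{k,x_1,\ldots,x_{t-1}\}\big).
\end{equation}
The maximum is over $s\geq0$ and distinct $x_1,\ldots,x_s\notin Z\cup\{k\}$ such that $Z\cup\{x_1,\ldots,x_s\}\to k$. The recursion ends because the conditioning set grows. The \emph{index} of $\cS$ is $\chi=\max_k\chi(k|\emptyset)$.

We have $\chi\geq2$ exactly when there is a loop. A loop $k,x$ gives $\chi(k|\emptyset)\geq1+\chi(x|\{k\})\geq2$. Conversely, a positive term in the sum in \eqref{eq:chi} gives $k\to x_t$ and $x_t\to k$.

The idea of the lower bound is that two incomparable agents can check each other. With a reward margin of order $\eps$, one of them can be forced to spread a codeword of about $\eps^{-2}$ bits over the values of a signal. Such checks can be nested. They then behave like a very large action set, with which the team can overfit the sample.

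\subsection{Codes and the Agreement Test}

We use two published results. Let $\ell$ be a large integer.

First, there is a linear code $c:\F^\ell\to\F^{\ell'}$ with $\ell'=O(\ell)$, relative distance at least an absolute constant $\kappa>0$, and an encoding circuit of size $O(\ell)$ \cite{Spi96}. We may assume that $c(z)$ begins with $z$.

Second, there are absolute constants $q_0$ and $\kappa_0>0$ with the following property \cite[Cor.~9.3]{Din07}; see also \cite{BeSu08}. For each Boolean circuit of size $s$, there is a list of $s\log^{O(1)}s$ constraints, each on $q_0$ Boolean variables taken from the inputs and from auxiliary variables. Every accepted input extends to an assignment that satisfies all constraints. An assignment whose input part has relative distance $t$ from the accepted inputs violates at least a fraction $\kappa_0t$ of them.

We apply the second result to a circuit of size $O(\ell)$ that accepts exactly the words
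\begin{equation}\label{eq:words}
\big(c(z),\,c(v),\,\langle v,z\rangle\mathbf 1\big)\in\F^{3\ell'},\qquad z,v\in\F^\ell.
\end{equation}
Let $L$ be $q_0+3$ times the larger of $\ell'$ and the number of constraints. Then $L\leq\ell\log^{O(1)}\ell$. Put $\eta=\E|G|/\sqrt L<1$, where $G$ is standard normal.

We build teams from \emph{components} and \emph{bits}. Components are independent random variables. Each is placed in one signal, and a signal is the tuple of its components. Each bit belongs to one agent, whose action is the tuple of its bits. A \emph{play} specifies every bit as a function of the components that its agent observes.

The reward will be a sum of terms, each with nonpositive expectation under every play. The \emph{loss} of a play is minus its expected reward, divided by $\eta$. To \emph{require} a relation is to add a term that equals $-1$ when the relation fails and $0$ otherwise. A required relation fails with probability at most the loss.

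If we fix the components outside one part of a construction, a play restricts to a play of that part. We can therefore apply estimates for a part conditionally and then average. The average loss of a part is at most the total loss. In this section, $C$ denotes constants that depend only on $\cS$.

Suppose that $Z\to x$. Of the two agents involved, call the one who observes $x$ the \emph{holder} and the other the \emph{checker}. The checker observes some signal $x'$ that the holder does not. Let $\zeta$ be a tuple of components in $x$, and let $A_1,\ldots,A_h$ be functions of $\zeta$, called \emph{labels}. Assume that $p_j\coloneqq\frac1h\sum_t\rP(A_t=j)\geq1/L$ for each label $j$ that occurs.

Give the holder bits $a_1,\ldots,a_h$ and the checker a bit $b$. Place independent standard normal components $G_j$ in $x'$. The \emph{agreement test} is the term
\[
\frac1h\sum_{t=1}^h(-1)^{b+a_t}\frac{G_{A_t}}{\sqrt{Lp_{A_t}}}-\eta.
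\]

\begin{lemma}\label{lem:agree}
For every play, there is a function $F$ of the label such that the loss of the test is at least $\frac1h\sum_t\rP(a_t\neq F(A_t))$. If $a_t=F(A_t)$ for all $t$ and the checker knows $F$, it can make the loss zero.
\end{lemma}

\begin{proof}
Let $s_j=(hp_j)^{-1}\sum_t\E[(-1)^{a_t}1\{A_t=j\}]\in[-1,1]$. The bits $a_t$ do not depend on $G$, and $b$ does not depend on $\zeta$. So the best $b$ gives the expectation
\[
\E\Big|\sum_j\sqrt{p_j/L}\,s_jG_j\Big|-\eta=\eta\Big(\sum_jp_js_j^2\Big)^{1/2}-\eta.
\]
This is zero if all $|s_j|=1$. In general, the loss is at least $\frac12\sum_jp_j(1-s_j^2)\geq\frac12\sum_jp_j(1-|s_j|)$. The last sum is the average probability of disagreeing with the majority value $F(j)$.
\end{proof}

\subsection{Certifiers}

Let $\mathbb T_e=(\F^\ell)^{\otimes e}$. We identify $v=(v_1,\ldots,v_e)\in(\F^\ell)^e$ with the linear functional $v_1\otimes\cdots\otimes v_e$ on $\mathbb T_e$, and write its value as $\langle v,z\rangle$.

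\begin{definition}
A \emph{certifier of order $e$ for $(Z,X)$} consists of:
\begin{itemize}
\item components, including a tuple $\xi$ placed in the signals $X$, called the \emph{address};
\item a linear functional $\phi_\xi$ on $\mathbb T_e$ for each value of $\xi$;
\item at most $C$ bits, all belonging to agents who observe $Z$, among them an \emph{input} $\alpha$ and an \emph{output} $\beta$;
\item for each $v\in(\F^\ell)^e$, a reward $f_v$ made of at most $C$ requirements and agreement tests, whose labels do not depend on $v$.
\end{itemize}
It must have two properties.

\emph{Completeness.} For all $z\in\mathbb T_e$ and all $v$, there is an \emph{honest} play with zero loss under $f_v$, in which $\alpha=\phi_\xi(z)$ and $\beta=\langle v,z\rangle$.

\emph{Soundness.} For every $v$, any two plays with losses $\theta,\theta'$ under $f_v$, evaluated on the same components, satisfy
\[
\rP(\beta\neq\beta')\leq C\big[\rP(\alpha\neq\alpha')+\theta+\theta'\big].
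\]
\end{definition}

Inside a larger construction, the agents can play honestly even when $z$ and $v$ depend on other components placed in $Z$. A certifier remains one when $Z$ is made smaller.

\begin{lemma}\label{lem:base}
If $Z\to x$, there is a certifier of order $1$ for $(Z,\{x\})$ whose address is uniform on $[\ell']$.
\end{lemma}

\begin{proof}
Place in $x$ a uniform address $j\in[\ell']$ and an independent uniform constraint. Let $\phi_j(z)=c(z)_j$. Run an agreement test with $q_0+3$ labels. They are the variables of the constraint and the $j$th variable of each of the three blocks in \eqref{eq:words}. Require that the first $q_0$ bits satisfy the constraint, and that the bit for the second block equals $c(v)_j$. The bits for the first and third blocks are $\alpha$ and $\beta$. For completeness, the holder answers according to a satisfying extension of \eqref{eq:words}.

Consider a play with loss $\theta$. The assignment $F$ of Lemma~\ref{lem:agree} violates at most a fraction $C\theta$ of the constraints. So its input part is within $C\theta$ of the word \eqref{eq:words} of some pair $(z,\tilde v)$. The second requirement shows that $c(\tilde v)$ is within $C\theta$ of $c(v)$. Hence either $\tilde v=v$ or $C\theta\geq\kappa$. In both cases, after enlarging $C$,
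\[
\rP(\alpha\neq c(z)_j)+\rP(\beta\neq\langle v,z\rangle)\leq C\theta.
\]
Let a second play give $z'$. If $z=z'$, then $\rP(\beta\neq\beta')\leq C(\theta+\theta')$. If $z\neq z'$, then $\rP(\alpha\neq\alpha')\geq\kappa-C(\theta+\theta')$. Soundness follows in either case.
\end{proof}

\begin{lemma}\label{lem:product}
Let $\cG_1$ and $\cG_2$ be certifiers of orders $e_1$ and $e_2$ for $(Z,X_1)$ and $(Z\cup X_1,X_2)$. Then there is a certifier of order $e_1+e_2$ for $(Z,X_1\cup X_2)$.
\end{lemma}

\begin{proof}
Write $v=(v^1,v^2)$. Run $\cG_1$ with $v^1$ and $\cG_2$ with $v^2$, on separate components, and require $\beta_2=\alpha_1$. The address is $(\xi_1,\xi_2)$, with functional $\phi_{\xi_1}\otimes\phi_{\xi_2}$. The input is $\alpha_2$ and the output is $\beta_1$.

For completeness, play $\cG_1$ honestly for $(\mathrm{id}\otimes v^2)z$ and $\cG_2$ for $(\phi_{\xi_1}\otimes\mathrm{id})z$. The agents of $\cG_2$ can do so because they observe $\xi_1$. Both $\alpha_1$ and $\beta_2$ then equal $(\phi_{\xi_1}\otimes v^2)z$. For soundness, apply in turn the soundness of $\cG_1$, the requirement, and the soundness of $\cG_2$.
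\end{proof}

The next lemma moves the whole address into a single signal. This frees the signals in $X$ for further use, and it is the source of the exponential growth.

\begin{lemma}\label{lem:compress}
Let $\cG$ be a certifier of order $e$ for $(Z\cup\{k\},X)$, and suppose that $Z\cup X\to k$. Then there is a certifier of order $e+1$ for $(Z,\{k\})$.
\end{lemma}

\begin{proof}
Since $Z\to k$, Lemma~\ref{lem:base} gives a certifier $\cG_0$ for $(Z,\{k\})$, with address $j$, input $\alpha_0$ and output $\beta_0$. Place in $k$ a further uniform component $u\in(\F^\ell)^e$. The new address is $(j,u)$, with functional $\phi_j\otimes u$.

Write the new parameter as $(v_0,v)$ with $v\in(\F^\ell)^e$. For $T\subseteq[e]$, let $v_T$ agree with $v$ in the positions of $T$ and be zero elsewhere. Since $u_t+(u_t+v_t)=v_t$, multilinearity gives
\begin{equation}\label{eq:self}
\sum_{T\subseteq[e]}\langle u+v_T,\cdot\rangle=\langle v,\cdot\rangle.
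\end{equation}
The reward has the following parts.
\begin{itemize}
\item Run $\cG_0$ with parameter $v_0$.
\item For each $T$, run a copy $\cG_T$ of $\cG$ with parameter $u+v_T$. The copies have separate bits, among them $\alpha_T$ and $\beta_T$. They share one set of components, independent of those above.
\item Using $Z\cup X\to k$, run an agreement test with $\zeta=(j,u)$, one bit $a$, and the label $j$.
\item Require $\alpha_T=a$ for all $T$, and $\alpha_0=\sum_T\beta_T$.
\end{itemize}
The new input is $\alpha=\beta_\emptyset$, and the new output is $\beta_0$.

For completeness, put $z_j=(\phi_j\otimes\mathrm{id})z$. Play every $\cG_T$ honestly for $z_j$, and play $\cG_0$ honestly for $(\mathrm{id}\otimes v)z$. Let $a=\phi_\xi(z_j)$, where $\xi$ is the address of $\cG$. The holder observes $\xi$ and $j$. The checker observes $\xi$, so it knows $a$ as a function of $j$. The last requirement holds by \eqref{eq:self}.

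For soundness, first consider one play, with loss $\theta$. Let $\sigma_T$ be the measure-preserving map that adds $v_T$ to $u$. By Lemma~\ref{lem:agree}, outside an event of probability $\theta$, the bit $a$ equals a function that does not depend on $u$. Hence $\rP(a\neq a\circ\sigma_T)\leq2\theta$, and so $\rP(\alpha_T\neq\alpha_\emptyset\circ\sigma_T)\leq4\theta$.

The play of $\cG_T$ at $u$ and the play of $\cG_\emptyset$ at $u+v_T$ are two plays of $\cG$ with the same parameter. The soundness of $\cG$ gives $\rP(\beta_T\neq\alpha\circ\sigma_T)\leq C\theta$. Thus $\alpha_0=\sum_T\alpha\circ\sigma_T$ outside an event of probability $C\theta$. For two plays, it follows that
\[
\rP(\alpha_0\neq\alpha_0')\leq2^e\,\rP(\alpha\neq\alpha')+C(\theta+\theta').
\]
The soundness of $\cG_0$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:cert}
If $\chi(k|Z)\geq1$, there is a certifier of order $\chi(k|Z)$ for $(Z,\{k\})$. If $\chi(k|Z)\geq2$, there are also a set $X$ with $Z\cup X\to k$ and a certifier of order $\chi(k|Z)-1$ for $(Z\cup\{k\},X)$.
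\end{proposition}

\begin{proof}
Use downward induction on $|Z|$. The case $\chi(k|Z)=1$ is Lemma~\ref{lem:base}. Otherwise, take a maximizing sequence in \eqref{eq:chi}, and let $X$ consist of those $x_t$ whose terms are positive. Each of them has a certifier by induction. Joining these in order by Lemma~\ref{lem:product} proves the second claim. Lemma~\ref{lem:compress} then gives the first.
\end{proof}

\subsection{The Minimax Bound}

\begin{theorem}\label{thm:lower}
Let $\cS$ have index $\chi\geq2$. There are constants $m_0$ and $C$, depending only on $\cS$, with the following property. For all large $n$, there is a $[0,1]$-valued reward, with at most $m_0$ actions per agent, such that in the unregularized team every estimator $\hat V$ based on $n$ samples of each signal satisfies
\[
\sup_\pi\E|\hat V-V(\pi)|\geq\frac{n^{-1/(2\chi)}}{\log^Cn}.
\]
The same statement holds for $\sup_\pi[V(\pi)-\E J_\pi(\gamma)]$, where $\gamma$ is any policy computed from the samples.
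\end{theorem}

\begin{proof}
Choose $k$ with $\chi(k|\emptyset)=\chi$, and put $e=\chi-1$. Let $\ell$ be the least integer with $n\leq(\ell/2)^{e+1}$. Proposition~\ref{prop:cert} gives a set $X$ with $X\to k$ and a certifier $\cG$ of order $e$ for $(\{k\},X)$.

Place in $k$ a component $(j,u,s)$, where $j\in[\ell]$ and $u\in(\F^\ell)^e$ are independent and uniform, and $s\in\F$. Run $\cG$ with parameter $u$. Using $X\to k$, run an agreement test with $\zeta=(j,u,s)$, one bit $a$, and the label $j$. Require $\alpha=a$ and $\beta=s$. We compare two kinds of law for $s$.

Under a \emph{planted} law, $s=\langle u,z_j\rangle$ for fixed $z_1,\ldots,z_\ell\in\mathbb T_e$. The honest play for $z_j$, together with $a=\phi_\xi(z_j)$, has zero loss. The optimal value is therefore $0$.

Under the \emph{null} law, $s$ is an independent fair bit. Take a play with loss $\theta$, and let primes denote its bits after $s$ is flipped. As in Lemma~\ref{lem:compress}, $\rP(\alpha\neq\alpha')\leq4\theta$. The requirement $\beta=s$ gives $\rP(\beta\neq\beta')\geq1-2\theta$. By soundness, $\theta\geq1/C$. The optimal value is therefore at most $-\eta/C$.

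Whatever the actions, the absolute value of the reward is at most $C$ plus a sum of at most $C$ variables $|G_{A_t}|$. Each $G_{A_t}$ is standard normal under all these laws. Truncating the reward at $\pm\log\ell$ thus changes every expected reward by at most $C\exp(-\log^2\ell/C)=o(\eta)$. After scaling to $[0,1]$, every planted value exceeds the null value by at least
\[
\Gamma=\frac{\eta}{C\log\ell}\geq\frac{n^{-1/(2\chi)}}{\log^{C}n}.
\]

Now choose $z_1,\ldots,z_\ell$ independently and uniformly. Each value of $j$ occurs in the sample at most $\frac12(\ell/2)^e$ times on average. By the Chernoff bound, with probability tending to one, none occurs more than $(\ell/2)^e$ times. By Lemma~\ref{lem:rank} in the Appendix and a union bound over the $n$ samples, with probability tending to one the sampled functionals $u$ that share a value of $j$ are linearly independent. Given such values of $(j,u)$, the bits $s$ are independent and fair.

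Hence the total variation distance between the null sample and the mixture of planted samples tends to zero. Once it is below $1/2$, every estimator errs by at least $\Gamma/2$ with probability at least $1/4$, under the null law or under some planted law. This proves the first claim.

Finally, suppose that a policy has expected regret at most $\eps$. Averaging its reward over $n$ fresh points gives an estimator that uses $2n$ samples and has mean error at most $\eps+n^{-1/2}$. Since $\chi\geq2$, the first claim at sample size $2n$ implies the second.
\end{proof}

\begin{corollary}\label{cor:dich}
An information structure admits the exponent $2$ if and only if it has no loop. A structure with a loop admits no exponent below $4$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:loopfree} and~\ref{thm:lower}, and recall that a loop gives $\chi\geq2$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this determines the best exponent of every structure with at most two signals per agent. It is $4$ if there is a loop and $2$ otherwise.

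\subsubsection{Example 1}

Let $M=N=d+1$, and let Agent~$i$ observe every signal except the $i$th. For $k\notin Z$, let $i$ be the number of signals outside $Z\cup\{k\}$. Then $Z\to k$ exactly when $i\geq1$, and $\chi(k|Z)$ depends only on $i$. Call it $\chi_i$. By \eqref{eq:chi}, $\chi_1=1$ and
\[
\chi_i=1+\chi_{i-1}+\cdots+\chi_1=2^{i-1}.
\]
The index is $\chi_d=2^{d-1}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the best exponent of this structure is exactly $2^d$. Theorem~\ref{thm:upper} is therefore sharp for every $d\geq1$.

\subsubsection{Example 2}

Consider controllers that each receive one signal and act once per period. Index both signals and agents by pairs $(c,t)$. Under sharing of observations with delay $q$, agent $(c,t)$ observes the signals of controller $c$ up to time $t$ and all other signals up to time $t-q$.

If $q=1$, incomparable agents act in the same period. Then $k\to x$ forces $k$ to be strictly earlier than $x$, so there is no loop. If nothing is ever shared, incomparable agents have no common signal, and again there is no loop. Both structures admit the exponent $2$ for every fixed horizon.

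Now take two controllers, a delay $q\geq2$, and a horizon of at least $2q-1$. Put $k=(1,1)$ and $x_t=(2,t)$ for $t<q$. The agents $(2,q+1)$ and $(1,q+t-1)$ show that $\{k,x_1,\ldots,x_{t-1}\}\to x_t$. The agents $(1,2q-1)$ and $(2,q)$ show that $\{x_1,\ldots,x_{q-1}\}\to k$. Hence $\chi\geq q$, and no exponent below $2q$ is admitted.

\section{The Strength of the Regularizer}\label{sec:reg}

Theorems~\ref{thm:upper} and~\ref{thm:loopfree} hold uniformly in the regularizer. We now ask whether a fixed strongly convex regularizer improves the rate. Let $\Omega_j$ be $\rho_j$-strongly convex for the $l_1$-norm, and let $\lambda_i(r)$ be the largest change in $r$ caused by changing $u_i$ alone. Following \cite{Sal21}, put $P(j,i)=\lambda_i(r)/(2\rho_j)$ for $i\neq j$, and $P(j,j)=0$.

\begin{proposition}\label{prop:strong}
Suppose that $P$ has spectral radius less than $1$, which is Assumption~1 of \cite{Sal21}. Then, for every information structure, $\E|V(\hat\pi)-V(\pi)|\leq Cn^{-1/2}$. The constant depends only on $M$, $N$, $m$, $P$ and the $\rho_j$.
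\end{proposition}

\begin{proof}
Let $H_j^\gamma(y_{S_j},u_j)$ be the expectation of $r$ given $y_{S_j}$, when Agent~$j$ plays $u_j$ and the others follow $\gamma$. The best response of Agent~$j$ is $\nabla\Omega_j^*(H_j^\gamma)$, and $\nabla\Omega_j^*$ is $\rho_j^{-1}$-Lipschitz from $l_\infty$ to $l_1$ \cite[Prop.~1]{Sal21}. Also $|R(y,\delta)-R(y,\delta')|\leq\frac12\sum_i\lambda_i(r)\|\delta_i-\delta_i'\|_1$ \cite[Lemma~1]{Sal21}. Integrating, we see that under any product law the best response operator multiplies the vector of $L_1$-distances by at most $P$. So it has a unique fixed point.

There are a positive vector $v$ and $c<1$ with $Pv\leq cv$. Each cyclic round of best responses shrinks the $v$-weighted maximum distance to the fixed point by the factor $c$, and it does not lower $J$. Since $J$ is continuous in $L_1$, the fixed point is optimal. Call it $\gamma^*$ under $\pi$ and $\hat\gamma$ under $\hat\pi$.

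Each point of the sampled model has law $\pi$, so the fixed point equation of $\gamma^*$ holds there almost surely. Let $\hat H_j$ be computed under $\hat\pi$, and put $t_j=\E\int\|\hat\gamma_j-\gamma_j^*\|_1\,d\hat\pi$. Then
\[
t_j\leq(Pt)_j+\rho_j^{-1}\,\E\int\|\hat H_j^{\gamma^*}-H_j^{\gamma^*}\|_\infty\,d\hat\pi.
\]
By the Efron--Stein inequality, the $\hat\pi$-integral of a fixed $[0,1]$-valued function has variance at most $M/n$. So the last expectation is at most $\sqrt{mM/n}$. Since $(I-P)^{-1}$ has nonnegative entries, $t_j\leq Cn^{-1/2}$.

Because $\gamma_j^*$ is a best response, $\Omega_j(\gamma_j^*)-\Omega_j(\hat\gamma_j)\leq\|\gamma_j^*-\hat\gamma_j\|_1$. Hence the nonnegative difference $V(\hat\pi)-J_{\hat\pi}(\gamma^*)$ has expectation at most $2\sum_jt_j$. Finally, $\Omega_j(\gamma_j^*)\leq\min\Omega_j+1$, so $\E|J_{\hat\pi}(\gamma^*)-V(\pi)|\leq(N+1)\sqrt{M/n}$.
\end{proof}

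Strong convexity alone does not give this rate.

\begin{proposition}
Let $\cS$ have $N$ agents and index $\chi\geq2$, and let $\cS'$ contain two copies of each agent. Fix $0<\tau\leq1/(4N)$, and give every agent the regularizer $\tau\|\cdot\|_2^2$. Then the bound of Theorem~\ref{thm:lower} for estimators holds for these regularized teams with structure $\cS'$.
\end{proposition}

\begin{proof}
Take $r$ from Theorem~\ref{thm:lower}, and use the reward $\frac12r(y,u)+\frac1{2N}\sum_i1\{u_i=u_i'\}$, where $u_i'$ is the action of the second copy. For all mixed actions,
\[
\tfrac1{2N}\langle\delta_i,\delta_i'\rangle-\tau\|\delta_i\|_2^2-\tau\|\delta_i'\|_2^2\leq\big(\tfrac1{2N}-2\tau\big)\langle\delta_i,\delta_i'\rangle\leq\tfrac1{2N}-2\tau.
\]
Equality holds when both copies use the same pure action. The regularized value is therefore $\frac12V(\pi)+\frac12-2N\tau$ for every $\pi$, where $V$ is the unregularized value for $r$.
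\end{proof}

For the doubled structure of Example~1 with $d\geq2$, the worst-case error in the value is thus $n^{-1/2^d}$, up to logarithms, for small fixed $\tau$. For large $\tau$ it is $O(n^{-1/2})$, by Proposition~\ref{prop:strong}.

\section{Conclusion}\label{sec:conc}

For teams with independent signals, finite action sets and bounded rewards, we found the exact worst-case sampling exponent $2^d$. We also showed that the exponent $2$ is available precisely when the information structure has no loop. Regularization leaves the upper bounds intact, and under the contraction condition of \cite{Sal21} it removes the effect of loops on the value.

Several questions remain open. For a given structure with a loop, we have only shown that the best exponent lies between $2\chi$ and $2^d$. We do not know whether it always equals $2\chi$, even for delayed sharing. We have not located the strength of regularization at which the exponent changes, and we have not treated infinite action sets.

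\section*{Appendix}

The following estimate is of the type proved in \cite{BHHKK20}. We include a proof of the form that we use.

\begin{lemma}\label{lem:rank}
Let $H\subseteq\mathbb T_e$ be a subspace of dimension at most $(\ell/2)^e$. If $u_1,\ldots,u_e$ are independent and uniform in $\F^\ell$, then
\[
\rP(u_1\otimes\cdots\otimes u_e\in H)\leq e\,\ell^{e-1}2^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
The case $e=1$ is immediate. For $e\geq2$, write a tensor as the list of its slices $t_1,\ldots,t_\ell\in\mathbb T_{e-1}$. Put
\[
H_i=\{t_i:t\in H,\ t_1=\cdots=t_{i-1}=0\}.
\]
Then $\sum_i\dim H_i=\dim H$. So at most $\ell/2$ of the spaces $H_i$ have dimension above $(\ell/2)^{e-1}$.

By induction, outside an event of probability $(e-1)\ell^{e-1}2^{-\ell/2}$, the tensor $u'=u_2\otimes\cdots\otimes u_e$ lies in none of the other $H_i$. Fix such a $u'$, and consider the subspace $\{a\in\F^\ell:a\otimes u'\in H\}$. If one of its elements has its first nonzero entry in position $i$, then $u'\in H_i$. There are at most $\ell/2$ such positions, so the subspace has dimension at most $\ell/2$. It contains $u_1$ with probability at most $2^{-\ell/2}$.
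\end{proof}

\end{document}
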